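# Free Final Time Distributionally Robust Steering via Risk Allocation over the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance steering methods enforce a distributionally robust joint chance constraint by dividing the risk among the constraints and the mesh nodes. We show that this suppresses all feedback as the mesh is refined, and we replace it by an asymptotically exact rule. For a linear system with affine feedback and independent disturbances of known mean and covariance, the worst-case probability $p$ of violating any of $M$ linear constraints satisfies
$$1/\mathcal R+1-4\log M\le 1/p<1/\mathcal R+4,$$
where $\mathcal R$ is an explicit sum with one term per disturbance. The logarithm is necessary, and a mesh-independent version holds in continuous time. As a consequence, one semidefinite program optimizes the feedforward, the feedback and the risk allocation together. Its solution is safe at level $\Delta$ and has no greater nominal cost than any affine policy that is safe at level $\Delta/(1+\Delta(3+4\log M))$. Finally, for nonlinear stochastic differential equations with multiplicative noise, we identify the small-noise limits of the least risk and the least final time, over all sampled-data policies and all meshes, for all but countably many constraint levels.

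## I. INTRODUCTION

Covariance steering (CS) designs feedback that shapes the first two moments of the state [1]. It accommodates chance constraints [2], nonlinear dynamics through successive linearization [3], and a free final time [4], [5]. The safety requirement in these problems is usually *joint*: the whole trajectory must be admissible with probability at least $1-\Delta$.

When only moments are trusted, the usual treatment splits $\Delta$ over all constraints and nodes by Boole's inequality and applies Cantelli's inequality to each piece [6], [7]. The split multiplies the feedback variables, so it is fixed in advance or improved by an outer iteration [7], [8]. Recent work that selects the split and the gain together still starts from Boole's inequality [9].

There are two classical alternatives. Multivariate Chebyshev bounds [10], [11] use the mean and covariance of the stacked disturbance. They ignore independence, which can cost a factor of order $M$ (Remark 1). Supermartingale bounds [12], [13] avoid a union bound over time, but give only sufficient conditions that depend on a choice of certificate.

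The issue is acute in the method of Pilipovsky [4], which optimizes the final time and the mesh for a nonlinear stochastic differential equation (SDE) with multiplicative noise. That paper poses a distributionally robust joint constraint in continuous time and enforces it node by node. The optimal time then depends on the number of nodes, and under refinement the problem can become infeasible (Proposition 1). This raises three questions. What is the actual worst-case risk of a trajectory? Can one design against it by convex optimization? What final time does it permit?

We answer these questions using the independence of the disturbances, which is part of the models in [4], [7] but is lost in their chance constraints. When the risk is small, the worst noise causes failure through one large disturbance. Each disturbance should therefore be charged once for the worst damage it can cause, however many constraints it affects.

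Several ingredients are known. Nemirovski's inequality [14] and de Acosta's variance bound [15] give a weaker form of our Lemma 2, with $q+C\sqrt{\log M}$ in place of $\sqrt{q^2+4\log M}$. The change of variables in Section IV-F comes from robust control with adjustable uncertainty sets [16]. Exit by one large jump is known for uncontrolled SDEs with a fixed heavy-tailed Lévy noise [17], [18]. Here the noise law is adversarial and the controller responds to the jump.

### Contributions

1. A two-sided formula for the worst-case joint risk of any affine policy, with a mesh-independent version and a safe extension to multiplicative noise (Theorems 1–3).
2. A semidefinite program that is jointly convex in the feedforward, the feedback and the risk allocation, with a global near-optimality guarantee among affine policies (Theorem 4).
3. The small-noise solution of the nonlinear free-final-time problem with a target set, over all sampled-data policies and meshes (Theorem 5).

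## II. NOTATION

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, and $\succeq$ for the semidefinite order. Logarithms are natural unless a base is shown, and $\inf\emptyset=\infty$. The Cantelli factor is $\mathcal Q(\delta)=\sqrt{(1-\delta)/\delta}$. For $O\subset\mathbb R^d$, define
$$r(O)=\inf\{\operatorname{tr}\Lambda:\ \Lambda\succeq0,\ z^\top\Lambda z\ge1\ \ \forall z\in O\}.\tag{1}$$
Thus $r(O)$ is small when a large centered ellipsoid avoids $O$.

We use two standard inequalities [19]. Cantelli's inequality states that $\mathbb P(Z>\mathbb EZ+q\sqrt{\operatorname{Var}Z})\le(1+q^2)^{-1}$ for $q>0$. The Efron–Stein inequality states that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$ whenever $Z_k$ is a function of all the variables except the $k$th.

## III. PROBLEM STATEMENT

Consider the system
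$$dx_t=f(x_t,u_t)\,dt+\epsilon\,g(x_{t-},u_t)\,dw_t,\qquad x_0=\mu_i+\epsilon G_0w_0,\tag{2}$$
with $x_t\in\mathbb R^n$ and $w_t\in\mathbb R^d$. The law of $w$ is unknown. It belongs to the class $\mathcal W$ of centered càdlàg processes whose initial value and increments over disjoint intervals are independent, with
$$\operatorname{Cov}(w_0)\preceq I,\qquad \operatorname{Cov}(w_t-w_s)\preceq(t-s)I.$$
Brownian motion with a Gaussian initial value is one member. Requiring equality in the covariances would not change any worst-case probability below, because the deficit can be supplied by an independent term that vanishes with probability arbitrarily close to one.

A *policy* $\pi$ consists of a final time $T\in(0,T_{\max}]$, a mesh $0=t_0<\dots<t_N=T$ with any $N$, and Borel maps $\pi_k$. The input $\pi_k(x_{t_0},\dots,x_{t_k})\in\mathcal U$ is held on $(t_k,t_{k+1}]$. The safe set and the target are $\mathcal X=\{h\le0\}$ and $\mathcal X_f=\{h_f\le0\}$, which need not be convex. The risk of $\pi$ is
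$$p_\epsilon(\pi)=\sup_{w\in\mathcal W}\mathbb P\big(x_t\notin\mathcal X\text{ for some }t\in[0,T],\text{ or }x_T\notin\mathcal X_f\big).$$

**Problem 1.** Find the infimum $T^\star(\epsilon,\Delta)$ of the final times of policies with $p_\epsilon(\pi)\le\Delta$.

The terminal requirement here is a set, whereas [4] prescribes terminal moments. Terminal covariance bounds are treated in Remark 2.

## IV. PROBLEM REFORMULATION

We first study the discrete linear models that arise as subproblems in sequential convex programming. The results of this section are nonasymptotic.

### A. Local Model

Let
$$x_0=\mu_i+G_0w_0,\qquad x_{k+1}=A_kx_k+B_ku_k+o_k+G_{k+1}w_{k+1}.\tag{3}$$
Here $w_0,\dots,w_N$ are independent and centered, with covariances at most $I$, and $\epsilon$ is absorbed into $G_k$. After discarding inactive noise directions, each $G_k$ has full column rank. Causal affine state-history feedback is then equivalent to causal affine disturbance feedback [20].

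Under such a policy, the stacked states and inputs are
$$\zeta=\bar\zeta+\sum_{k=0}^N\Psi_kw_k,\qquad \Psi_k=H_k+E_kK_k.\tag{4}$$
The mean $\bar\zeta$ ranges over the affine set $\mathcal A$ of noise-free trajectories. The fixed matrices $H_k$ and $E_k$ give the responses to $w_k$ and to the inputs at nodes $l\ge k$. The gain $K_k$ is free.

Write all state, input and terminal constraints as $a_j^\top\zeta\le b_j$, $j=1,\dots,M$. Let $p$ be the supremum, over the admissible noise laws, of the probability that at least one fails. Define
$$m_j=b_j-a_j^\top\bar\zeta,\qquad c_{jk}=\Psi_k^\top a_j/m_j.$$
For positive margins, failure is the event $\max_j\sum_kc_{jk}^\top w_k>1$.

### B. Allocation over the Nodes

The node-wise approach gives each face $a^\top u\le b$ of $\mathcal U$, at each node $k$, its own risk $\delta>0$. It imposes
$$a^\top\mathbb Eu_k+\mathcal Q(\delta)\sqrt{a^\top\operatorname{Cov}(u_k)a}\le b,\tag{5}$$
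with the risks summing to at most $\Delta\le1/2$.

**Proposition 1 (Loss of feedback).** *Let $\mathcal U$ be a bounded polytope. Let (3) be the zero-order-hold discretization of a fixed linear SDE with bounded coefficients and additive noise, with $T\le T_{\max}$. For every allocation and every policy satisfying (5), the centered terminal state differs from its open-loop value by at most $C\max_k(t_{k+1}-t_k)^{1/2}$ in $L^2$. The constant $C$ is independent of the mesh, the allocation and the policy.*

*Proof.* See Appendix A. ∎

In the fine-mesh limit, the terminal covariance is therefore the open-loop one, even if the allocation is optimized.

### C. Allocation over the Noise

Define the *risk index*
$$\boxed{\ \mathcal R=\sum_{k=0}^Nr_k,\qquad r_k=\min\{\operatorname{tr}\Lambda:\ \Lambda\succeq c_{jk}c_{jk}^\top\ \ \forall j\}.\ }\tag{6}$$
For scalar disturbances, $\mathcal R=\sum_k\max_jc_{jk}^2$. By comparison, Boole's and Cantelli's inequalities with the best allocation give $\sum_k\sum_jc_{jk}^2$ to first order.

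Degenerate margins are handled as follows. If $m_j=0$ and $\Psi_k^\top a_j=0$ for all $k$, set $c_{jk}=0$. In every other case with $m_j\le0$, set $\mathcal R=\infty$. Then $p=1$, as shown by zero noise or by a centered two-point variable that is positive with probability close to one. If $\mathcal R=0$, then $p=0$.

**Theorem 1 (Worst-case joint risk).** *If $0<\mathcal R<\infty$, then*
$$\frac1{\mathcal R}+1-4\log M\ \le\ \frac1p\ <\ \frac1{\mathcal R}+4.\tag{7}$$
*The coefficient of $\log M$ cannot be replaced by any number below $1/\log2$.*

*Proof.* See Appendices B and C. ∎

Hence $p=\mathcal R\,(1+O(\mathcal R\log 2M))$ as $\mathcal R\log2M\to0$, uniformly in the system, the policy and the dimensions. For $M=1$, the left inequality is exactly Cantelli's.

**Remark 1.** Independence is essential. Let $(c_{jk})$ be a multiple of an $M\times M$ Hadamard matrix, with $M\mathcal R\le1$. The vector $X=(\sum_kc_{jk}w_k)_j$ has covariance $\mathcal RI$ exactly when the stacked noise has covariance $I$. Let $X$ equal each of the $2M$ signed coordinate vectors of length $1+\eta$ with probability $\mathcal R/(2(1+\eta)^2)$, and zero otherwise. This noise is uncorrelated, and its failure probability tends to $M\mathcal R/2$ as $\eta\downarrow0$. No bound based only on the stacked mean and covariance can be smaller.

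### D. Mesh Refinement

The number $M$ still grows with the mesh. This dependence can be removed when the responses vary regularly in time. Suppose there are $n_c$ constraints at each node $l$, written
$$X_{jl}=\sum_{k\le l}c_{jlk}^\top w_k\le1.$$
Define their normalized total variation by
$$V=\sum_{l=0}^{N-1}V_l,\qquad V_l=\mathcal R^{-1/2}\max_j\Big(\sum_{k\le l}\|c_{j,l+1,k}-c_{jlk}\|^2\Big)^{1/2}.$$

The continuous-time counterpart, for $w\in\mathcal W$, is
$$X_j(s)=c_j^0(s)^\top w_0+\int_0^sc_j(s,t)^\top dw_t\le1\qquad\forall s\in[0,T],\ j\le n_c.\tag{8}$$
We assume that $c_j^0$, $c_j$ and their $s$-derivatives are continuous, and we take càdlàg versions of $X_j$. Linear SDEs with smooth coefficients, additive noise, smooth affine feedback and positive margins have this form.

Let $r(t)$ be the minimum in (6) for the vectors $\{c_j(s,t):j\le n_c,\ s\ge t\}$, and let $r_0$ be the minimum for the vectors $\{c_j^0(s)\}$. Set
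$$\mathcal R=r_0+\int_0^Tr(t)\,dt,\qquad V=\mathcal R^{-1/2}\int_0^T\max_j\Big(\|\dot c_j^0(s)\|^2+\int_0^s\|\partial_sc_j(s,t)\|^2dt\Big)^{1/2}ds.$$

**Theorem 2 (Mesh-independent risk).** *In both the discrete and the continuous setting, if $0<\mathcal R<1$, the worst-case failure probability satisfies*
$$\frac1{\mathcal R}-12\log\frac{e\,n_c(1+V)}{\mathcal R}\ \le\ \frac1p\ <\ \frac1{\mathcal R}+4.\tag{9}$$

*Proof.* See Appendix D. ∎

### E. Multiplicative Noise

For $k\ge1$, replace $w_k$ in (3) and (4) by $\Gamma_k(x_{k-1},u_{k-1})w_k$, where $\Gamma_k$ is Borel with linear growth. Suppose that each constraint involves one node, that all margins are positive, and that the constraints include $(x_k,u_k)\in\mathcal X\times\mathcal U$ for $k<N$.

Choose any matrices $\Lambda_k$ feasible in (6), and put $\phi_k=\operatorname{tr}(\Lambda_k\Gamma_k\Gamma_k^\top)$. For a given noise law, define
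$$\hat{\mathcal R}=\operatorname{tr}\Lambda_0+\sum_{k\ge1}\mathbb E\,\phi_k(x_{k-1},u_{k-1}),\qquad \bar{\mathcal R}=\operatorname{tr}\Lambda_0+\sum_{k\ge1}\sup_{\mathcal X\times\mathcal U}\phi_k.$$

**Theorem 3 (Safety under multiplicative noise).** *Let $M\ge2$. The failure probability is at most $\Delta$ whenever*
$$\mathcal Q(\Delta)\sqrt{\hat{\mathcal R}}+\sqrt{2\bar{\mathcal R}\log M}\le1.\tag{10}$$

*Proof.* See Appendix E. ∎

When $\Gamma_k$ is affine and the disturbances have unit covariance, $\hat{\mathcal R}$ does not depend on their law. It follows from the moment recursion in [4, Theorem 2].

### F. Convex Reduction

Return to (3). The condition $\mathcal R\le\rho$ couples the mean, the gains and the allocation $\Lambda_k$. The substitution
$$S_k=\Lambda_k^{-1/2},\qquad Y_k=K_kS_k$$
makes it convex in all three.

**Problem 2.** For a convex nominal cost $\mathcal J$ and a budget $\rho>0$, solve
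$$\begin{aligned}\min_{\bar\zeta\in\mathcal A,\ S_k\succ0,\ Y_k}\quad&\mathcal J(\bar\zeta)\\ \text{s.t.}\quad&a_j^\top\bar\zeta+\|(H_kS_k+E_kY_k)^\top a_j\|\le b_j\quad\forall j,k,\\&\textstyle\sum_k\operatorname{tr}S_k^{-2}\le\rho.\end{aligned}$$

The last constraint is equivalent to the existence of symmetric $P_k$ with
$$\begin{bmatrix}P_k&I\\I&S_k\end{bmatrix}\succeq0,\qquad\sum_k\|P_k\|_F^2\le\rho.$$
The feasible set thus has a semidefinite representation of polynomial size. Let $\mathcal C(\rho)$ be the set of policies $(\bar\zeta,\ K_k=Y_kS_k^{-1})$ obtained from its points.

**Theorem 4 (Nearly lossless convexification).** *Let $0<\Delta<1/4$, and define*
$$\frac1{\rho_-}=\frac1\Delta-1+4\log M,\qquad\frac1{\rho_+}=\frac1\Delta-4,\qquad\frac1{\Delta'}=\frac1\Delta+3+4\log M.$$
*Then, as sets of causal affine policies,*
$$\{p\le\Delta'\}\subset\mathcal C(\rho_-)\subset\{p\le\Delta\}\subset\mathcal C(\rho_+).\tag{11}$$

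*Proof.* See Appendix F. ∎

One solve with $\rho_-$ gives a safe policy. A second solve with $\rho_+$ gives a lower bound on the cost of every safe affine policy. Likewise, over any family of final times and meshes, the shortest feasible times for $\rho_+$ and $\rho_-$ bracket the shortest safe time for affine policies in (3).

**Remark 2 (Covariance constraints).** If the mean is prescribed with positive margins, then $\mathcal R\le\rho$ is equivalent to
$$\begin{bmatrix}\Lambda_k&\Psi_k^\top a_j\\a_j^\top\Psi_k&m_j^2\end{bmatrix}\succeq0\quad\forall j,k,\qquad\sum_k\operatorname{tr}\Lambda_k\le\rho.\tag{12}$$
These are linear matrix inequalities in $(K_k,\Lambda_k)$. Convex quadratic costs and the bound $\operatorname{Cov}(x_N)\preceq\Sigma_f$ are convex in $K_k$. Hence the CS problem with prescribed mean is convex and inherits (11).

If the mean is free and a covariance bound is also present, we do not claim joint convexity. Replacing $m_j^2$ by its tangent $2\hat m_jm_j-\hat m_j^2$ at $\hat m_j>0$ gives a safe convex restriction for use in a sequential scheme.

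## V. THE NONLINEAR FREE FINAL TIME PROBLEM

We now return to (2) and allow nonlinear policies. Under moment ambiguity the risk is of order $\epsilon^2$, so we let $\epsilon\to0$ with $\Delta=\rho\epsilon^2$.

**Assumption 1.** The set $\mathcal U$ is compact. The maps $f$ and $g$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The functions $h$ and $h_f$ are Lipschitz.

If $\{h\le1\}$ is bounded, boundedness of $f$ and $g$ can be arranged by modifying them outside that set.

Let $y$ solve $\dot y=f(y,v)$ on $[0,s]$, with a measurable $\mathcal U$-valued control $v$. Call $\max\{\max_{t\le s}h(y_t),h_f(y_s)\}$ the *violation* of $y$. Let $W(s,x)$ be the infimum of the violation over trajectories with $y_0=x$. This is the reach-avoid value of Hamilton–Jacobi reachability [21].

For $\gamma\in\mathbb R$, define
$$r^\gamma(s,x,G)=r\big(\{z:\ W(s,x+Gz)>\gamma\}\big).$$
For $\gamma=0$, the set in parentheses consists of the disturbances from which no control can recover in the remaining time $s$. Finally, let
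$$\mathcal V_\gamma(T)=\inf_{(y,v)}\Big\{r^\gamma(T,\mu_i,G_0)+\int_0^Tr^\gamma\big(T-t,y_t,g(y_t,v_t)\big)\,dt\Big\},\tag{13}$$
where the infimum is over noise-free trajectories from $\mu_i$ with violation at most $\gamma$.

**Theorem 5 (Least risk and least time).** *Let Assumption 1 hold, and fix $\gamma>0$.*

*(a) For all sufficiently small $\epsilon$, every policy, with any mesh and any final time $T$, satisfies*
$$\epsilon^{-2}p_\epsilon(\pi)\ge\min\{\mathcal V_\gamma(T)-\gamma,\ 1/\gamma\}.$$

*(b) For every $T$ there is a policy with final time $T$ such that, for all sufficiently small $\epsilon$,*
$$\epsilon^{-2}p_\epsilon(\pi)\le\mathcal V_{-\gamma}(T)+\gamma.$$

*Consequently, for $\rho>0$ and $\mathcal T(\gamma)=\inf\{T\in(0,T_{\max}]:\mathcal V_\gamma(T)\le\rho+\gamma\}$,*
$$\mathcal T(0+)\le\liminf_{\epsilon\to0}T^\star(\epsilon,\rho\epsilon^2)\le\limsup_{\epsilon\to0}T^\star(\epsilon,\rho\epsilon^2)\le\mathcal T(0-).\tag{14}$$

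*Proof.* See Appendix G. ∎

Both $\mathcal V_\gamma(T)$ and $\mathcal T(\gamma)$ are monotone in $\gamma$. Replacing $(h,h_f,\rho)$ by $(h-c,h_f-c,\rho+c)$ shifts $\gamma$ by $c$. Thus, for all but countably many such levels $c$, the least risk at a given final time $T$, divided by $\epsilon^2$, converges to $\mathcal V_0(T)$, and the least time converges to $\mathcal T(0)$.

Problem 1 therefore reduces to a deterministic minimum-time problem with one integral constraint. The policy in (b) follows a nominal input and switches once to a recovery input if it detects a large deviation.

## VI. EXAMPLES

### A. Safety Factors

Theorem 4 gives a necessary and a sufficient condition, both of the form $\kappa\sqrt{\mathcal R}\le1$. The table lists the two factors $\kappa$ and the factor for uniform node-wise allocation. The first row uses the risk level and constraint count of the example in [4].

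| $\Delta$ | $M$ | Necessary, $\rho_+^{-1/2}$ | Sufficient, $\rho_-^{-1/2}$ | Node-wise, $\mathcal Q(\Delta/M)$ |
|---|---|---|---|---|
| 0.1 | 60 | 2.45 | 5.04 | 24.5 |
| 0.01 | 60 | 9.80 | 10.74 | 77.5 |
| 0.01 | 6000 | 9.80 | 11.57 | 774.6 |
| 0.001 | 6000 | 31.56 | 32.15 | 2449.5 |

The last factor multiplies the largest ratio of standard deviation to margin, which is at most $\sqrt{\mathcal R}$. The two quantities coincide when the disturbances are scalar and all responses peak at the same constraint, as for a coasting double integrator in a fixed corridor.

### B. A Minimum-Time Problem

Let $dx=u\,dt+\epsilon\,dw$ with $|u|\le1$ and $x_0=-D$. The target is $|x_T|\le a$, where $0<a<D$, and $T_{\max}\ge3D$. Taking $h_f=|x|-a$ and $h\equiv-a$ gives
$$W(s,x)=(|x|-s)_+-a,\qquad r^0(s,x,1)=(a+s-|x|)^{-2}\quad\text{for }|x|<a+s.$$
The best nominal trajectory has $|y_t|=(D-t)_+$. With the slack $b=T+a-D>0$,
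$$\mathcal V_0(T)=\begin{cases}T/b^2,&T\le D,\\ D/b^2+1/a-1/b,&T\ge D.\end{cases}$$
Changing $\gamma$ only changes $a$, so the limit of the risk exists. For $\rho\ge D/a^2$,
$$T^\star(\epsilon,\rho\epsilon^2)\to D-a+\frac{1+\sqrt{1+4\rho(D-a)}}{2\rho}.$$
The limiting risk is smallest at $T=3D-a$, where $\mathcal V_0=1/a-1/(4D)$. For smaller $\rho$ and small $\epsilon$, no final time, mesh or policy is safe.

### C. The Effect of Linearization

Let $dx=x^2dt+\epsilon\,dw$ with $x_0=0$ and the constraint $|x_t|\le1$. With time $s$ remaining, a positive disturbance causes failure when it exceeds $1/(1+s)$. Hence $\mathcal V_0(T)=T+T^2+T^3/3$, whereas the linearized model gives $T$. Linearization can therefore underestimate the worst-case risk by a large factor, however small the noise is.

## VII. CONCLUSION

For independent disturbances with known moments, the joint risk of a trajectory is, to leading order, a sum with one term per disturbance. This gives an asymptotically exact convex design method for linear systems and a deterministic limit for the nonlinear free-final-time problem.

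The nonlinear result is asymptotic, uses a target set, and requires the reach-avoid value. The lower bounds on the risk allow the noise law to vary in time. Natural next steps are a nonlinear limit with a terminal covariance bound and the best coefficient of $\log M$ in (7), which lies between $1/\log2$ and $4$.

## APPENDIX

In continuous time we regard $w_0$ as a jump at time zero, with $w_{0-}=0$ and $x_{0-}=\mu_i$. We write $\lambda$ for Lebesgue measure on $[0,T]$ plus a unit mass at zero.

### A. Proof of Proposition 1

By (5), $\mathbb Eu_k\in\mathcal U$, so every input margin is at most a constant $D$ depending only on $\mathcal U$. Thus
$$a^\top\operatorname{Cov}(u_k)a\le D^2\delta/(1-\delta)\le2D^2\delta.$$
The face normals of a bounded polytope span the input space. Summing over faces and nodes gives $\sum_k\operatorname{tr}\operatorname{Cov}(u_k)\le C\Delta$.

By variation of constants and the Cauchy–Schwarz inequality, the contribution of the centered inputs to $x_N$ has $L^2$ norm at most
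$$C\sum_k(t_{k+1}-t_k)\sqrt{\operatorname{tr}\operatorname{Cov}(u_k)}\le C'\big(T\Delta\max_k(t_{k+1}-t_k)\big)^{1/2}.\qquad∎$$

### B. Auxiliary Lemmas

Call a nonnegative measure *rational* if it has finitely many atoms, with rational locations and weights. There are countably many such measures, including zero. The first lemma is a form of the classical duality behind Chebyshev bounds [10].

**Lemma 1.** *Let $O\subset\mathbb R^d$ be open and bounded away from zero. Then $r(O)$ is the supremum of the masses of rational measures $\nu$ supported in $O$ with $\int zz^\top d\nu\preceq I$.*

*Proof.* For feasible $\Lambda$ and $\nu$, we have $\nu(O)\le\int z^\top\Lambda z\,d\nu\le\operatorname{tr}\Lambda$.

Conversely, let $0\le c<r(O)$. The compact set $\{\Lambda\succeq0:\operatorname{tr}\Lambda\le c\}$ is covered by the open sets $\{\Lambda:z^\top\Lambda z<1\}$ with $z\in O\cap\mathbb Q^d$. Hence $r(O')>c$ for some finite $O'\subset O\cap\mathbb Q^d$. The semidefinite program defining $r(O')$ is strictly feasible. Its dual therefore has weights $\nu_z\ge0$ with $\sum\nu_zzz^\top\preceq I$ and $\sum\nu_z>c$. Round these weights down slightly to rational values. ∎

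For $\beta>0$, define
$$F(x)=\beta^{-1}\log\sum_{j=1}^Me^{\beta x_j}.$$
Its gradient is a probability vector, and $\beta(F(x)-\nabla F(x)^\top x)$ is the entropy of that vector. Therefore
$$\max_jx_j\le F(x)\le\nabla F(x)^\top x+\beta^{-1}\log M.\tag{15}$$
For $\varphi(t)=F(x+t\xi)$, the quantities $\varphi'$ and $\varphi''/\beta$ are the mean and variance of the coordinates of $\xi$ under $\nabla F(x+t\xi)$. Therefore
$$|\varphi'|\le\|\xi\|_\infty,\qquad\varphi''\le\beta\big(\|\xi\|_\infty^2-\varphi'^2\big).\tag{16}$$

**Lemma 2 (Cantelli's inequality for maxima).** *Let $\xi_k\in\mathbb R^M$ be finitely many independent centered vectors with $\sum_k\mathbb E\|\xi_k\|_\infty^2\le\mathcal R$, where $\mathcal R>0$. Let $X=\sum_k\xi_k$. For every $q>0$,*
$$\mathbb P\Big(\max_jX_j>\sqrt{\mathcal R\,(q^2+4\log M)}\Big)\le\frac1{1+q^2}.$$

*Proof.* The point is that the mean and the variance of $Z=F(X)$ draw on the same budget $\mathcal R$. Put
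$$\varphi_k(t)=F(X-\xi_k+t\xi_k),\qquad D_k=\varphi_k(1)-\varphi_k(0).$$
Integrating (16) and using $D_k^2\le\int_0^1\varphi_k'^2$ gives
$$\varphi_k'(1)-\varphi_k'(0)\le\beta\big(\|\xi_k\|_\infty^2-D_k^2\big).$$
Independence gives $\mathbb E\varphi_k'(0)=0$. Also $\sum_k\varphi_k'(1)=\nabla F(X)^\top X$, and the Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_k\mathbb ED_k^2$. Summing over $k$, taking expectations and using (15), we obtain
$$\mathbb EZ+\beta\operatorname{Var}Z\le\beta\mathcal R+\beta^{-1}\log M.$$
Since $q\sqrt{\operatorname{Var}Z}\le\beta\operatorname{Var}Z+q^2/(4\beta)$,
$$\mathbb EZ+q\sqrt{\operatorname{Var}Z}\le\beta\mathcal R+\frac{q^2+4\log M}{4\beta}.$$
The minimum of the right side over $\beta$ is $\sqrt{\mathcal R(q^2+4\log M)}$. For that $\beta$, apply Cantelli's inequality to $Z\ge\max_jX_j$. ∎

### C. Proof of Theorem 1

*Step 1 (upper bound on $p$).* Let $\xi_k=(c_{jk}^\top w_k)_j$, and let $\Lambda_k$ attain (6). Then $\|\xi_k\|_\infty^2\le w_k^\top\Lambda_kw_k$, so $\sum_k\mathbb E\|\xi_k\|_\infty^2\le\mathcal R$. If $1/\mathcal R>4\log M$, apply Lemma 2 with $q^2=1/\mathcal R-4\log M$. Otherwise the left inequality in (7) follows from $p\le1$.

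*Step 2 (lower bound on $p$).* By homogeneity, $r_k=r(\{z:\max_j|c_{jk}^\top z|>1\})$. Fix $0<\mathcal R'<\mathcal R$. Lemma 1 gives measures $\nu_k$ on these sets, with second moments at most $I$ and masses summing to $\mathcal R'$ after a rescaling.

Replace each atom $z$ of $\nu_k$ by $\pm z/\max_j|c_{jk}^\top z|$, choosing the sign so that the new atom satisfies
$$\max_jc_{jk}^\top z=\max_j|c_{jk}^\top z|=1.\tag{17}$$
This decreases the second moment.

Take $\alpha\in(0,1/2]$ with $\alpha/(1-\alpha)^2<\mathcal R'$, and let $\theta=\sqrt{\mathcal R'/\alpha}$. Let $\chi_k$ be independent, with law $\theta^{-2}\nu_k$ away from zero and the remaining mass at zero. The probabilities $\alpha_k=\mathbb P(\chi_k\ne0)$ sum to $\alpha$. The noise $w_k=\theta(\chi_k-\mathbb E\chi_k)$ is admissible, and (17) gives $|c_{jk}^\top\mathbb E\chi_k|\le\alpha_k$.

If exactly one $\chi_k$ is nonzero, some constraint value is at least $\theta(1-\alpha)>1$. This event has probability
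$$\sum_k\alpha_k\prod_{l\ne k}(1-\alpha_l)\ge\alpha(1-\alpha).$$
By continuity, $p\ge\alpha(1-\alpha)$ whenever $0<\alpha\le1/2$ and $\alpha/(1-\alpha)^2\le\mathcal R$.

If $\mathcal R\le2$, choose $\alpha$ with equality. Then $1/\alpha=1/\mathcal R+2-\alpha$, and
$$\frac1p\le\frac1\alpha+\frac1{1-\alpha}<\frac1{\mathcal R}+4.$$
If $\mathcal R>2$, the choice $\alpha=1/2$ gives $1/p\le4$.

*Step 3 (necessity of the logarithm).* Let the state store scalar disturbances $w_0,\dots,w_N$. For $q>0$, impose the $M=2^N$ constraints
$$qw_0\pm w_1\pm\dots\pm w_N\le q^2+N.$$
Then $1/\mathcal R=q^2+N$. If $w_1,\dots,w_N$ are random signs, failure is the event $w_0>q$. Two-point laws bring its probability arbitrarily close to $1/(1+q^2)$. Hence $1/p\le1/\mathcal R+1-\log_2M$. ∎

### D. Proof of Theorem 2

*Step 1 (discrete time).* The right inequality is in Theorem 1. For the left one, we may assume that its left side exceeds one, so $\mathcal R<1/12$. Put
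$$\delta=\frac{\mathcal R^3}{4n_c(1+V)},\qquad\ell_i=V_i+\frac{r_{i+1}}{\mathcal R}.$$
Group the nodes $l$ by the value of $\lfloor\delta^{-1}\sum_{i<l}\ell_i\rfloor$. Each group is an interval $[a,b]$ with $\sum_{a\le i<b}\ell_i\le\delta$. There are at most $1+(1+V)/\delta$ groups. The number of constraints at their right endpoints is thus at most
$$M'=5n_c^2(1+V)^2/\mathcal R^3.$$

For each group define
$$U_{jb}=\sum_{a\le i<b}\ \max_{l\le i}\Big|\sum_{k\le l}(c_{j,i+1,k}-c_{jik})^\top w_k\Big|.$$
Doob's and Minkowski's inequalities give $\|U_{jb}\|_{L^2}\le2\sqrt{\mathcal R}\sum_{a\le i<b}V_i$. Therefore
$$\sum_{j,b}\mathbb EU_{jb}^2\le4n_c\mathcal R\delta V\le\mathcal R^4,\qquad\mathbb P\big(\max_{j,b}U_{jb}>\mathcal R\big)\le\mathcal R^2.$$

Partition the failure event by the first violated node $l$ and the first violated constraint $j$ at that node. If $l\in[a,b]$, then
$$X_{jb}\ge X_{jl}-U_{jb}+\sum_{l<k\le b}c_{jbk}^\top w_k.$$
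The last sum is independent of the corresponding cell of the partition and has variance at most $\delta\mathcal R$. It is below $-\mathcal R$ with probability at most $\mathcal R^2/4$. Hence
$$\mathbb P(\text{failure})\le\mathbb P\big(\max_{j,b}X_{jb}>1-2\mathcal R\big)+\tfrac54\mathcal R^2.$$

Let $\kappa=1/\mathcal R-3-4\log M'$. Since $17/4+4\log5<12$, the number $\kappa-5/4$ is at least the left side of (9). Apply Lemma 2 with $q^2=\kappa-1$. Its threshold is at most $\sqrt{1-4\mathcal R}\le1-2\mathcal R$. Using $\mathcal R\le1/\kappa$, we obtain
$$p\le\frac1\kappa+\frac5{4\kappa^2}\le\frac1{\kappa-5/4}.$$

*Step 2 (continuous time, upper bound).* On a dyadic mesh, approximate (8) by
$$c_j^0(t_l)^\top w_0+\sum_{1\le k\le l}c_j(t_l,t_k)^\top(w_{t_k}-w_{t_{k-1}}).$$
The minimum in (6) is continuous in the Hausdorff distance between bounded sets of vectors, since a small perturbation is absorbed by adding a small multiple of $I$ to $\Lambda$. The discrete values of $\mathcal R$ and $V$ therefore converge to the continuous ones.

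At each dyadic time the approximations converge in $L^2$. Failure at a fixed finite set of such times is an open condition, so its probability obeys the limit of the bounds from Step 1. Increase the finite set to all dyadic times, including $T$, and use right continuity.

*Step 3 (continuous time, lower bound).* Choose $\nu_t$ as in Appendix C, Step 2, with masses integrating to $\mathcal R'$ under $\lambda$, and with the maxima in (17) taken over $j$ and $s\ge t$. Taking the first near-optimal rational measure in a fixed enumeration makes this choice Borel.

Let $w$ be $\theta$ times the compensated sum of Poisson points with intensity $\theta^{-2}\nu_t(dz)\lambda(dt)$. Then $w\in\mathcal W$. If there is exactly one point, some $X_j(s)$ is at least $\theta(1-\alpha)>1$. This has probability $\alpha e^{-\alpha}\ge\alpha(1-\alpha)$, and the rest of the argument is unchanged. ∎

### E. Proof of Theorem 3

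Let $\xi_k\in\mathbb R^M$ be the contribution of the $k$th disturbance to the normalized constraints. Put $X^k=\sum_{i\le k}\xi_i$ and $X^{-1}=0$. Let $\tau$ be the first node with a violation, or $\infty$ if there is none. Define
$$D_k=\big(F(X^k)-F(X^{k-1})\big)\mathbf 1_{k\le\tau},$$
and let $\mathbb E_{k-1}$ denote conditioning on $w_0,\dots,w_{k-1}$.

The event $\{k\le\tau\}$ is determined by these variables. On it, $(x_{k-1},u_{k-1})\in\mathcal X\times\mathcal U$ when $k\ge1$. By (16) and $\mathbb E_{k-1}\xi_k=0$,
$$\sum_k\mathbb E_{k-1}D_k\le\tfrac\beta2\bar{\mathcal R},\qquad\sum_k\mathbb ED_k^2\le\hat{\mathcal R}.$$
Thus $Z=\sum_k(D_k-\mathbb E_{k-1}D_k)$ is centered, with variance at most $\hat{\mathcal R}$.

On failure, $F(X^\tau)>1$, and so $Z>1-\beta^{-1}\log M-\beta\bar{\mathcal R}/2$. If $\bar{\mathcal R}=0$, failure has probability zero. Otherwise the best $\beta$ makes this threshold $1-\sqrt{2\bar{\mathcal R}\log M}$. Now use (10) and Cantelli's inequality. ∎

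### F. Proof of Theorem 4

With $K_k=Y_kS_k^{-1}$, the first constraint of Problem 2 reads $\|S_k\Psi_k^\top a_j\|\le m_j$. For $m_j>0$ this is equivalent to $c_{jk}c_{jk}^\top\preceq S_k^{-2}$. For $m_j=0$ it forces $\Psi_k^\top a_j=0$. Hence every policy in $\mathcal C(\rho)$ has $\mathcal R\le\rho$.

Conversely, suppose $\mathcal R<\rho$, and let $\Lambda_k$ attain (6). For small $\eta>0$, the choices $S_k=(\Lambda_k+\eta I)^{-1/2}$ and $Y_k=K_kS_k$ are feasible. Thus
$$\{\mathcal R<\rho\}\subset\mathcal C(\rho)\subset\{\mathcal R\le\rho\}.$$
By (7), $p\le\Delta'$ implies $\mathcal R<\rho_-$. Also $\mathcal R\le\rho_-$ implies $p\le\Delta$, and $p\le\Delta$ implies $\mathcal R<\rho_+$. These implications give (11). ∎

### G. Proof of Theorem 5

By Gronwall's inequality and boundedness of $f$, the function $W$ is Lipschitz on $[0,T_{\max}]\times\mathbb R^n$. It satisfies $h\le W(s,\cdot)$ and $h_f\le W(0,\cdot)$. Along a trajectory with violation at most $\gamma$, we have $W(T-t,y_t)\le\gamma$.

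Feasibility of $\Lambda$ for $r^\gamma(s,x,G)$ is a closed condition on $(\Lambda,s,x,G)$. Hence $r^\gamma$ is lower semicontinuous, and (13) is well defined.

Let $L$ bound $\|f\|$, $\|g\|$, $\|G_0\|$ and all the Lipschitz constants. Along a nominal pair $(y,v)$, write $G_t=g(y_t,v_t)$ for $t>0$.

**Lemma 3.** *Let $\gamma\in\mathbb R$, $a>0$ and $\theta>0$.*

*(i) If $W(s,x)\le\gamma-a$ and $\|G\|\le L$, then $r^\gamma(s,x,G)\le dL^4/a^2$.*

*(ii) If $L(\|x-x'\|+\theta^{-1/2}\|G-G'\|)\le a$, then $r^{\gamma+a}(s,x',G')\le r^\gamma(s,x,G)+d\theta$.*

*Proof.* In (i), $W(s,x+Gz)>\gamma$ forces $\|z\|>a/L^2$, so $\Lambda=L^4a^{-2}I$ is feasible.

In (ii), let $\Lambda$ be feasible for $r^\gamma(s,x,G)$. If $z^\top(\Lambda+\theta I)z<1$, then $\|z\|<\theta^{-1/2}$ and $W(s,x+Gz)\le\gamma$. Hence $W(s,x'+G'z)\le\gamma+a$. ∎

**Proof of (a).**

*Step 1 (jump laws).* Choose $\theta>0$ with $(d+1)\theta(1+T_{\max})\le\gamma/2$. When $W(s,x)\le\gamma/2$ and $\|G\|\le L$, let $\nu[s,x,G]$ be the first rational measure in a fixed enumeration such that:

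- it is supported in $\{z:\ W(s,x+Gz)>\gamma,\ \|z\|\le\theta^{-1/2}\}$;
- its second moment is at most $I$;
- its mass is at least $r^\gamma(s,x,G)-(d+1)\theta$.

Such a measure exists by Lemma 1, because the atoms with $\|z\|>\theta^{-1/2}$ carry mass at most $d\theta$. Its mass is at most $4dL^4/\gamma^2$ by Lemma 3(i). In all other cases let $\nu[s,x,G]=0$. This selection is Borel. Below, $C$ denotes constants independent of $\epsilon$ and of the policy.

*Step 2 (the noise).* Fix a policy. We construct deterministic functions $y$, $\tilde x$, $v$ and $\nu_t$, writing $b_t=\int z\,d\nu_t$. Start with
$$y_0=\mu_i,\qquad\nu_0=\nu[T,\mu_i,G_0],\qquad\tilde x_0=\mu_i-\epsilon^2G_0b_0.$$
On $(t_k,t_{k+1}]$ define, in this order,
$$v_t=\pi_k(\tilde x_{t_0},\dots,\tilde x_{t_k}),\qquad\dot y=f(y,v),$$
$$\nu_t=\nu[T-t,y_t,G_t],\qquad\dot{\tilde x}=f(\tilde x,v)-\epsilon^2g(\tilde x,v)b_t.$$
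Since $\|b_t\|\le C$, Gronwall's inequality gives $\|\tilde x_t-y_t\|\le C\epsilon^2$.

Let $(s_i,z_i)$ be Poisson points with intensity $\epsilon^2\nu_t(dz)\lambda(dt)$, whose total mass is $\alpha\le C\epsilon^2$. Set
$$\epsilon w_t=\sum_{s_i\le t}z_i-\epsilon^2\int_{[0,t]}b\,d\lambda.$$
The intensity is deterministic, so $w\in\mathcal W$. Until the first point, the state equals $\tilde x$.

*Step 3 (failure).* Suppose the violation of $y$ exceeds $\gamma/2$. For small $\epsilon$, the path $\tilde x$ then fails, and $p_\epsilon(\pi)\ge e^{-\alpha}\ge\epsilon^2/\gamma$.

Otherwise $(y,v)$ is admissible in (13), and $W(T-t,y_t)\le\gamma/2$ for all $t$. Hence $\alpha\ge\epsilon^2(\mathcal V_\gamma(T)-\gamma/2)$.

If there is exactly one point $(t,z)$, then $x_t$ is within $C\epsilon^2$ of $y_t+G_tz$, so $W(T-t,x_t)>\gamma-C\epsilon^2$. Afterwards, the state stays within $C\epsilon^2$ of the noise-free trajectory from $x_t$ driven by the realized input. By the definition of $W$, it fails when $\epsilon$ is small. Therefore
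$$p_\epsilon(\pi)\ge\alpha e^{-\alpha}\ge\alpha-C\epsilon^4,$$
which proves (a).

**Proof of (b).** We may assume $\mathcal V_{-\gamma}(T)<\infty$.

*Step 1 (nominal input).* Take a nearly optimal pair for $\mathcal V_{-\gamma}(T)$. Approximate its control almost everywhere by $\mathcal U$-valued step functions. The trajectories converge uniformly, and eventually have violation at most $-3\gamma/4$.

Along these trajectories $r^{-\gamma/2}$ is uniformly bounded by Lemma 3(i). By Lemma 3(ii), its limit superior is almost everywhere at most $r^{-\gamma}$ along the original pair. The reverse Fatou lemma yields a left-continuous step control $v$, with trajectory $y$ of violation at most $-3\gamma/4$, such that
$$\int r^{-\gamma/2}(T-t,y_t,G_t)\,d\lambda\le\mathcal V_{-\gamma}(T)+\gamma/4.$$

For each $t$, take the first nearly optimal feasible matrix in an enumeration of the rational matrices, and add a small fixed multiple $\theta I$. This gives a bounded Borel function $\Lambda_t\succeq\theta I$ with $\int\operatorname{tr}\Lambda_t\,d\lambda\le\mathcal V_{-\gamma}(T)+\gamma/2$ and
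$$z^\top\Lambda_tz<1\ \Longrightarrow\ \|z\|\le\theta^{-1/2}\ \text{ and }\ W(T-t,y_t+G_tz)\le-\gamma/2.\tag{18}$$

*Step 2 (recovery inputs).* Let $\mathcal B$ be the closed ball about $\mu_i$ of radius $LT+L\theta^{-1/2}+2$. For each $(s,x)\in[0,T]\times\mathcal B$, some step control has violation below $W(s,x)+\gamma/8$. The same control, extended by a constant, has this property in a neighborhood of $(s,x)$. By compactness, a finite library of step controls suffices for the whole set.

Take a mesh of width at most $\eta\le1$ that contains the switching times of $v$. Below, $C$ denotes constants independent of $\eta$, $\epsilon$ and the noise law. Rounding the switching times of a library control to the mesh changes its trajectory by at most $C\eta$.

The policy applies $v$ until the first node $t_k<T$ with $\|x_{t_k}-y_{t_k}\|>e^{LT}\eta$. From then on it applies the best library control for $(T-t_k,x_{t_k})$, rounded to the mesh. This is a Borel rule.

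*Step 3 (exceptional events).* Let
$$Z_t=\epsilon G_0w_0+\epsilon\int_{(0,t]}g(x_{s-},u_s)\,dw_s,\qquad z_t=\epsilon(w_t-w_{t-}).$$
Define
$$\tau_1=\inf\{t:\|Z_t\|>\eta\},\qquad\tau_2=\inf\{t>\tau_1:\|Z_t-Z_{\tau_1}\|>\eta\},$$
with both infima taken over $[0,T]$. The predictable quadratic variation of $Z$, including its initial variance, has trace at most $C\epsilon^2$. Applying Doob's inequality at time zero and again at $\tau_1$ gives
$$\mathbb P(\tau_2\le T)\le C\epsilon^4/\eta^4.\tag{19}$$
Markov's inequality and the covariance bounds on $w$ give
$$\mathbb P\big(z_t^\top\Lambda_tz_t\ge1\text{ for some }t\big)\le\mathbb E\sum_tz_t^\top\Lambda_tz_t\le\epsilon^2\int\operatorname{tr}\Lambda_t\,d\lambda.\tag{20}$$

*Step 4 (safety outside these events).* On the complement of both events, the state remains in $\mathcal B$. Before $\tau_1$, Gronwall's inequality gives $\|x_t-y_t\|\le e^{LT}\eta$. No switch occurs during this period, and $W(T-t,x_t)\le-3\gamma/4+C\eta$.

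If $\tau_1\le T$, then $x_{\tau_1}$ is within $C\eta$ of $y_{\tau_1}+G_{\tau_1}z_{\tau_1}$. By (18), the inequality
$$W(T-t,x_t)\le-\gamma/2+C\eta\tag{21}$$
holds at $t=\tau_1$. It also holds at each later node at which the policy still declines to switch.

After $\tau_1$, the state moves by at most $C\eta$ in any period of length $\eta$. With a larger $C$, (21) therefore holds up to and including the switching node, or up to $T$ if there is no switch. After a switch, the state stays within $C\eta$ of a trajectory whose violation is at most $-3\gamma/8+C\eta$.

Fix $\eta$ small enough that all these bounds are negative. Then there is no failure outside the events in (19) and (20), so
$$\epsilon^{-2}p_\epsilon(\pi)\le\mathcal V_{-\gamma}(T)+\gamma/2+C\epsilon^2/\eta^4.$$
This proves (b).

**Proof of (14).** Let $0<\gamma<1/\rho$. By (a), for small $\epsilon$ every policy with risk at most $\rho\epsilon^2$ has $\mathcal V_\gamma(T)\le\rho+\gamma$, so $T\ge\mathcal T(\gamma)$. By (b), every $T$ with $\mathcal V_{-\gamma}(T)\le\rho-\gamma$ is feasible for small $\epsilon$. Let $\gamma\downarrow0$. ∎
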